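\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}

\title{A Short Proof of Retrieval by Weight Switching\\ in Coupled Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of identical Kuramoto oscillators with positive symmetric weights can hold a memory as a pattern of phase differences, and a change of weights can move it to another memory. Guo and Pasqualetti showed that the move succeeds under three conditions. The new pattern is an equilibrium of the new weights, both patterns lie in the region with given winding numbers and all phase differences in $(-\pi/2,\pi/2)$, and the old pattern has less energy than the boundary of this region. Their proof goes through strict convexity, uniqueness of the equilibrium, and the convergence of a trapped gradient flow. We prove the same theorem by differentiating two functions once each. The energy keeps the state in the region, and the distance to the target then decays by a trigonometric identity. The argument also gives exponential convergence, at no less than half the rate of the linearized network. In addition, we shorten the proof of their capacity bound for uniformly random patterns on the honeycomb graph, and we correct its statement by an integer rounding.
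\end{abstract}

\section{Introduction}

An associative memory recalls a pattern by descending an energy. To recall a \emph{sequence} of patterns it must also leave each one and arrive at the next. In the architecture of \citet{Guo2026} this is done by switching the coupling weights of a Kuramoto network, so that the minimum of the energy moves and the state has to follow it. Their theorem on retrieval by weight switching gives conditions under which it does, and the routing of memories in their system is built on this theorem.

The original proof first describes the energy landscape. It shows that the reachable set is convex, that the energy has a positive definite Hessian there, and that the target is the minimizer and hence the only equilibrium. It then traps the trajectory below an energy barrier and concludes, by an invariance argument, that a trapped gradient flow tends to its only equilibrium. In this paper we keep the barrier and replace everything else by one differential inequality.

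\subsection*{Main contributions}

Our main contribution is a short, self-contained proof of the retrieval theorem \citep[Theorem~2.2]{Guo2026}, on an arbitrary graph and under the original three conditions (Theorem~\ref{thm:retrieval}). The idea is to give confinement and convergence to two different functions. The energy is used only to keep every phase difference in $(-\pi/2,\pi/2)$. The Euclidean distance to the target is used only to prove convergence, and it decays because the sine is increasing on this interval.

The proof is simpler in three ways. First, it needs no convex analysis, so there is no Hessian to check and no optimality condition to invoke. Second, it never has to locate or exclude other equilibria. Third, it uses no compactness, limit set, or invariance principle. It also yields an explicit exponential bound on the whole transition, whereas the original theorem asserts convergence only.

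For completeness we treat the other theorem of that paper, the capacity bound on the honeycomb graph \citep[Theorem~5.2]{Guo2026}. Here the gain is modest. We keep the original first-moment argument and reduce it to a single Gaussian integral (Theorem~\ref{thm:capacity}). The printed bound omits a rounding and can fail without it. We prove the rounded bound for all parameters, with a slightly better constant, and the printed bound when it is large enough (Proposition~\ref{prop:rounding}).

\subsection*{Related work}

Energy barriers are a classical tool for oscillator networks and power grids; see \citet{Dorfler2014} for a survey of the field. The convexity of the energy is studied by \citet{Dvijotham2015}, and the uniqueness of equilibria with given winding numbers by \citet{Jafarpour2022}. Recently, \citet{Chertkov2026} gave a certificate for the swing equations that uses the same barrier, namely the least energy on the boundary of the $\pi/2$ polytope, again in a framework based on convexity. Our confinement step is this standard barrier argument, exactly as in \citet{Guo2026}.

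A second line of work uses quadratic Lyapunov functions, and it is the source of our convergence step. \citet{Jadbabaie2004} obtain an exponential rate of approach to the in-phase state by comparing the sine with a linear function. \citet{Vu2017} bound the sine around a general equilibrium on the same polytope as ours, with a constant sharper than the one in \eqref{eq:sector} below. They find a quadratic Lyapunov function from a linear matrix inequality and certify its sublevel sets. Closest to our computation, \citet{Zhu2018} differentiate the squared distance to an equilibrium of the first-order model, and separately the energy, and build invariant sets from each, with constants that depend on the size of the region. We claim neither ingredient as new. Our point is that letting the energy confine and the distance converge proves the retrieval theorem in a few lines, with no matrix inequality and no region to tune.

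Finally, the honeycomb graph comes from the oscillator memory of \citet{Ogranovich2026}. Exponential capacity of softmax retrieval is also known for dense associative memories \citep{Ramsauer2021,Lucibello2023}.

\section{Moving between memories by switching the weights}\label{sec:retrieval}

Let $\mathcal G$ be an undirected graph with $n$ nodes and a set $\mathcal E$ of $N\ge1$ edges, each with a weight $a_e>0$. Orient the edges arbitrarily, and let $B\in\mathbb R^{n\times N}$ be the incidence matrix, whose column $e=(i,j)$ has $-1$ in row $i$ and $+1$ in row $j$. As in \citet{Guo2026}, the natural frequencies are zero, so the phases obey $\dot\theta_i=\sum_j a_{ij}\sin(\theta_j-\theta_i)$. We follow the phases continuously in $\mathbb R^n$. The vector $\bd\in\mathbb R^N$ of phase differences equals $B^\top\bt$ modulo $2\pi$, and it is also followed continuously, so that
\begin{equation}\label{eq:dynamics}
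\dot\bt=-B\diag(\ba)\sin\bd,\qquad \dot\bd=B^\top\dot\bt .
\end{equation}
The vector field is globally Lipschitz, so solutions exist for all time.

Suppose that at time $0$ the network is at a pattern $\bd^k$ and the weights are switched to $\ba=\ba^{k+1}$, with target pattern $\bd^{k+1}$. Define the energy, the reachable set, and the barrier by
\[
E(\bd)=-\sum_{e\in\mathcal E}a_e\cos\delta_e,\qquad
\mathcal R=\bigl(\bd^{k+1}+\im B^\top\bigr)\cap\Bigl(-\frac\pi2,\frac\pi2\Bigr)^N,\qquad
E_\partial=\inf_{\partial\mathcal R}E .
\]
The boundary is taken in the affine space $\bd^{k+1}+\im B^\top$.\footnote{On a forest this space is all of $\mathbb R^N$. On any other graph the boundary in $\mathbb R^N$ would contain $\mathcal R$, and conditions (ii) and (iii) below could not both hold.} To state the rate, let $\lambda$ be the smallest positive eigenvalue of the Laplacian
\[
L=B\diag\bigl(a_e\cos\delta^{k+1}_e\bigr)B^\top ,
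\]
and let $\cond(B)$ be the ratio of the largest to the smallest positive singular value of $B$.

\begin{theorem}[Retrieval by weight switching]\label{thm:retrieval}
Assume that
\begin{enumerate}
\item[(i)] $\bd^{k+1}\in(-\frac\pi2,\frac\pi2)^N$ and $B\diag(\ba)\sin\bd^{k+1}=0$;
\item[(ii)] $\bd^k\in\mathcal R$;
\item[(iii)] $E(\bd^k)<E_\partial$.
\end{enumerate}
Then the solution of \eqref{eq:dynamics} with $\bd(0)=\bd^k$ converges to $\bd^{k+1}$. More precisely, for all $t\ge0$,
\begin{equation}\label{eq:rate}
\|\bd(t)-\bd^{k+1}\|\le\cond(B)\,e^{-\lambda t/2}\,\|\bd^k-\bd^{k+1}\| .
\end{equation}
\end{theorem}

Each condition has one job in the proof. Condition (ii) lets us measure the error at the nodes, condition (iii) confines the state, and condition (i) makes the error decay. We do not need $\bd^k$ to be an equilibrium of the old weights.

\begin{proof}
Write $\bd^*=\bd^{k+1}$. By (ii), $\bd^k-\bd^*=B^\top\bx_0$ for some $\bx_0$, which we take in $(\ker B^\top)^\perp=\im B$. By \eqref{eq:dynamics}, the error $\bx(t)=\bx_0+\bt(t)-\bt(0)$ stays in $\im B$ and satisfies
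\[
B^\top\bx=\bd-\bd^*,\qquad \dot\bx=-B\diag(\ba)\sin\bd .
\]

\emph{Step 1: the energy confines the state.} We have
\[
\frac{d}{dt}E(\bd)=\bigl(\diag(\ba)\sin\bd\bigr)^\top B^\top\dot\bx=-\|\dot\bx\|^2\le0 .
\]
By (iii), $E(\bd(t))<E_\partial$ for all $t\ge0$. Thus $\bd(t)$ never meets $\partial\mathcal R$, and it remains in $\mathcal R$.

\emph{Step 2: the error decays.} For $u,v\in(-\frac\pi2,\frac\pi2)$, the sum-to-product formulas give $\sin u-\sin v=(\cos u+\cos v)\tan\frac{u-v}{2}$. Since $\cos u,\cos v>0$ and $y\tan(y/2)\ge y^2/2$ for $|y|<\pi$,
\begin{equation}\label{eq:sector}
2(u-v)(\sin u-\sin v)\ge(u-v)^2\cos v .
\end{equation}
By (i), $\dot\bx=-B\diag(\ba)(\sin\bd-\sin\bd^*)$, and by Step~1 we may apply \eqref{eq:sector} on every edge. Hence
\begin{equation}\label{eq:decay}
\frac{d}{dt}\|\bx\|^2=-2\sum_{e\in\mathcal E}a_e(\delta_e-\delta^*_e)(\sin\delta_e-\sin\delta^*_e)\le-\bx^\top L\bx\le-\lambda\|\bx\|^2 .
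\end{equation}
The last inequality holds because $L$ has positive edge weights, so that $\ker L=\ker B^\top$ is orthogonal to $\bx$. Therefore $\|\bx(t)\|\le e^{-\lambda t/2}\|\bx_0\|$. Since $\bd-\bd^*=B^\top\bx$ and $\bx_0\perp\ker B^\top$, this gives \eqref{eq:rate}.
\end{proof}

The matrix $-L$ is the linearization of the phase dynamics at the target, so $\lambda$ is the local rate of convergence. The bound \eqref{eq:rate} says that at least half of this rate holds from the moment of the switch, however close the old pattern is to the barrier.

\section{Capacity of the softmax recognition}\label{sec:capacity}

We next turn to the number of patterns that can be told apart. The honeycomb graph is a chain of $m$ cycles with $n_c\ge5$ edges each, in which consecutive cycles share one node. Fix integers $w_1,\dots,w_m$ with $0<|w_\ell|<n_c/4$. Let $P_w$ be the set of vectors in $(-\frac\pi2,\frac\pi2)^{n_c}$ whose entries all have the sign of $w$ and add up to $2\pi w$, and let $V_w$ be its $(n_c-1)$-dimensional Euclidean volume. The patterns $\bd^1,\dots,\bd^M$ are independent and uniform on $P=P_{w_1}\times\dots\times P_{w_m}$. This set has volume $V=\prod_\ell V_{w_\ell}$ in an affine space of dimension $d=m(n_c-1)$.

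At the pattern $\bd^k$, the softmax of sharpness $\gamma$ assigns to memory $k$ the share
\[
\widetilde q_k=\frac1{1+S_k},\qquad S_k=\sum_{j\ne k}e^{-\gamma\|\bd^j-\bd^k\|^2}.
\]
Following \citet{Guo2026}, the capacity $C(\varepsilon,\eta)$ is the largest $M$ such that $\Pr[1-\widetilde q_k\le\varepsilon]\ge1-\eta$ for every $k$. It is controlled by the quantity
\[
Q=V\Bigl(\frac\gamma\pi\Bigr)^{d/2}=\prod_{\ell=1}^mV_{w_\ell}\Bigl(\frac\gamma\pi\Bigr)^{(n_c-1)/2}.
\]

\begin{theorem}[Capacity]\label{thm:capacity}
For all $\gamma>0$ and $\varepsilon,\eta\in(0,1)$,
\begin{equation}\label{eq:capacity}
C(\varepsilon,\eta)\ge1+\Bigl\lfloor\frac{\varepsilon\eta}{1-\varepsilon}\,Q\Bigr\rfloor .
\end{equation}
\end{theorem}

\begin{proof}
Condition on $\bd^k$. Every other pattern has density at most $1/V$ on a $d$-dimensional affine space through $\bd^k$. Since $1-\widetilde q_k>\varepsilon$ exactly when $S_k>\varepsilon/(1-\varepsilon)$, Markov's inequality gives
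\[
\frac{\varepsilon}{1-\varepsilon}\Pr[1-\widetilde q_k>\varepsilon]\le\mathbb E\,S_k\le\frac{M-1}{V}\int_{\mathbb R^d}e^{-\gamma\|u\|^2}\,du=\frac{M-1}{Q}.
\]
The probability is thus at most $\eta$ when $M$ is the right-hand side of \eqref{eq:capacity}.
\end{proof}

The original proof factors the expectation over the cycles and estimates a double integral on each. Here the cycles enter only through the value of $V$. If all winding numbers equal $w$ and $V_w(\gamma/\pi)^{(n_c-1)/2}>1$, then $Q$, and with it the capacity, grows exponentially in $m$.

The bound printed in \citet{Guo2026} is $C(\varepsilon,\eta)\ge1+\varepsilon\eta Q$. Because $M$ is an integer, their argument establishes $C(\varepsilon,\eta)\ge1+\lfloor\varepsilon\eta Q\rfloor$, which \eqref{eq:capacity} implies. The next proposition, proved in the Appendix, shows that the rounding cannot always be omitted.

\begin{proposition}[Rounding]\label{prop:rounding}
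The inequality $C(\varepsilon,\eta)\ge1+\varepsilon\eta Q$ holds if $\varepsilon^2\eta Q\ge1-\varepsilon$. It fails if $\varepsilon<\frac12$ and $\gamma$ is small enough that $e^{-\gamma N\pi^2/4}>\varepsilon/(1-\varepsilon)$, where $N=mn_c$.
\end{proposition}

\section{Discussion and future work}

Retrieval by weight switching follows from two derivatives. The energy shows that the state stays where the sine is increasing, and the distance to the target then decays exponentially by \eqref{eq:decay}. No description of the energy landscape is needed beyond the height of the barrier.

Two questions are not addressed here. The first is the barrier itself. Like the original theorem, ours assumes condition (iii), and it would be useful to know which pairs of honeycomb patterns satisfy it. The second is the speed of the switch. Theorem~\ref{thm:retrieval} concerns an instantaneous change of weights, while the full system of \citet{Guo2026} changes them continuously. A version of \eqref{eq:decay} for a moving target would be a natural first step toward a guarantee for the closed loop.

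\appendix
\subsection*{Proof of Proposition~\ref{prop:rounding}}

\begin{proof}
Since $1+\lfloor z\rfloor>z$, Theorem~\ref{thm:capacity} gives
\[
C(\varepsilon,\eta)>\frac{\varepsilon\eta Q}{1-\varepsilon}=\varepsilon\eta Q+\frac{\varepsilon^2\eta Q}{1-\varepsilon},
\]
which proves the first claim. For the second, two patterns in $P$ differ by less than $\pi/2$ on every edge. Hence, for every $M\ge2$ and every draw of the patterns,
\[
S_k\ge e^{-\gamma N\pi^2/4}>\frac{\varepsilon}{1-\varepsilon},
\]
so that $1-\widetilde q_k>\varepsilon$. It follows that $C(\varepsilon,\eta)=1<1+\varepsilon\eta Q$.
\end{proof}

\end{document}
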